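\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf The Norse Bound in the $b$-Symbol Metric and the Strength of Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
The Norse bound says that a binary code of length $n$ and strength one has Hamming covering radius at most $n/2$. Chen observed in 2022 that this fails in the pair metric. We ask what strength is needed to keep the $b$-symbol covering radius of all sufficiently long codes below $(1-\epsilon)n$, where $b$ is fixed and $\epsilon>0$ does not depend on $n$. Strength $b$ is always enough. We prove that it is necessary over ${\bf F}_q$ for $q\geq 4$, and necessary up to an additive constant for $q=3$. For binary linear codes the required strength is exactly $\lfloor 2(b+1)/3\rfloor$. Our main result is that for general binary codes it is $b-\Theta(\log\log b)$ as $b\to\infty$. Equivalently, the longest run of zeros that occurs with positive probability in every infinite sequence of $k$-wise independent fair bits has length $k+\Theta(\log\log k)$.
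\end{abstract}

\section{Introduction}

Let $2\leq b<n$. The $b$-symbol weight of ${\bf x}\in{\bf F}_q^n$ is
$$wt_b({\bf x})=|\{i:(x_i,\ldots,x_{i+b-1})\neq{\bf 0}\}|,$$
with indices modulo $n$. The case $b=2$ is due to Cassuto and Blaum \cite{CB11}, and the general case to Yaakobi, Bruck and Siegel \cite{YBS16}. The $b$-symbol covering radius of a code ${\bf C}\subset{\bf F}_q^n$, introduced by Chen \cite{Chen}, is
$$R_b({\bf C})=\max_{{\bf y}\in{\bf F}_q^n}\min_{{\bf c}\in{\bf C}}wt_b({\bf c}-{\bf y}).$$

A probability distribution on words over a finite alphabet is $k$-wise uniform if any $k$ coordinates are independent and uniform. A code has strength $k$ if the uniform distribution on its codewords is $k$-wise uniform. This is the same as having dual distance at least $k+1$, see \cite{Delsarte}.

The Norse bound of Helleseth, Kl{\o}ve and Mykkeltveit \cite{HKM78} gives Hamming covering radius at most $n/2$ for binary codes of strength one. Many bounds for larger strength are known in the Hamming metric, see \cite{Tie,CHLL} and the recent paper \cite{BOS}. Example 3 of \cite{Chen} shows that the bound $n/2$ is false in the pair metric. On the other hand, if ${\bf C}$ has strength $b$, then averaging over the codewords as in \cite{HKM78} gives
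\begin{equation}\label{avg}
R_b({\bf C})\leq(1-q^{-b})n.
\end{equation}
How much strength is really needed for a bound of this form, with any constant smaller than one?

To make the question precise, set
$$\nu_q(b,k)=\limsup_{n\to\infty}\frac1n\max\{R_b({\bf C}):{\bf C}\subset{\bf F}_q^n\mbox{ has strength }k\}.$$
Let $\kappa_q(b)$ be the least $k\geq1$ with $\nu_q(b,k)<1$. Let $\kappa_2^{lin}(b)$ be defined in the same way, with the maximum restricted to binary linear codes. By (\ref{avg}) these numbers are at most $b$.

The question turns out to be about runs of zeros under limited independence. Extremal problems for $k$-wise independent bits were studied by Benjamini, Kozma and Romik \cite{BKR} and by Benjamini, Gurel-Gurevich and Peled \cite{BGP}. The closest work is Section 4.9 of \cite{BGP}, which asks when a single block can avoid a constant word. For fair bits one parity check does this. Parity checks on disjoint blocks exclude $b$ consecutive zeros from a long sequence, but they give strength only about $b/2$. The difficulty lies in the overlaps between different sets of $b$ consecutive positions. We know of no earlier study of $\kappa_q(b)$.

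In Section 2 we prove that $\kappa_2^{lin}(b)=\lfloor2(b+1)/3\rfloor$, that $\kappa_q(b)=b$ for $q\geq4$, and that $\kappa_3(b)=b-O(1)$. Sections 3 and 4 prove the main result: there is an absolute constant $C$ such that, as $b\to\infty$,
$$b-C\log_2\log_2 b\leq\kappa_2(b)\leq b-(1-o(1))\log_2\log_2b.$$
Thus the gap $b-\kappa_q(b)$ is unbounded only for $q=2$, where it grows doubly logarithmically. For large $b$, the binary codes giving the left inequality cannot be linear.

\section{The Norse bound for linear codes and nonbinary codes}

A word is called $b$-free if it does not contain $b$ consecutive zeros, where the word is not read cyclically. A $b$-free word of length $n$ has $b$-symbol weight at least $n-b+1$.\\

{\bf Proposition 2.1.} {\em Let $1\leq k\leq b$. Then $\nu_q(b,k)=1$ if and only if for every $n\geq b$ there is a $k$-wise uniform distribution on ${\bf F}_q^n$ supported on $b$-free words.}\\

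{\bf Proof.} Suppose that there is no such distribution for the length $n_0$. By compactness there is $\epsilon>0$ such that every $k$-wise uniform word of length $n_0$ contains $b$ consecutive zeros with probability at least $\epsilon$. If ${\bf c}$ is uniform in a code ${\bf C}$ of strength $k$, then ${\bf c}-{\bf y}$ is $k$-wise uniform for every ${\bf y}$. Cutting it into segments of length $n_0$ and averaging, we get $R_b({\bf C})\leq n-\epsilon\lfloor n/n_0\rfloor$.

Conversely, fix $n_0\geq b$. The distributions in question form a nonempty rational polytope. Hence one of them is uniform on a list of $M$ words, with repetitions allowed. We must obtain codes without repeated words.

Let $s$ be a prime power and $r\geq k$. Take an extension of ${\bf F}_s$ of size between $r$ and $sr$, evaluate its polynomials of degree less than $k$ at $r$ distinct points, and apply the trace to ${\bf F}_s$. This gives a linear code in ${\bf F}_s^r$ of strength $k$ with at most $(sr)^k$ words. A product over the prime power factors of $M$ gives a code of length $r$ and strength $k$ over an alphabet of size $M$, with $N=r^{O(1)}$ words. Replace each letter by the corresponding word of our list. We get a $k$-wise uniform list of $N$ words of length $rn_0$.

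For some $m=O(\log r)$, the same construction gives a linear code in ${\bf F}_q^m$ of strength $k$ with at least $N$ cosets. Extend the $j$-th word of the list by all vectors of the $j$-th coset. The resulting words are distinct and form a code of strength $k$ and length $rn_0+m$. Each of them has $b$-symbol weight at least $r(n_0-b+1)$, so the covering radius is at least this number. Letting $r\to\infty$ gives $\nu_q(b,k)\geq1-(b-1)/n_0$, and $n_0$ is arbitrary.\\

{\bf Theorem 2.1.} {\em For every $b\geq2$ we have $\kappa_2^{lin}(b)=\lfloor2(b+1)/3\rfloor$.}\\

{\bf Proof.} Set $d=\lfloor2(b+1)/3\rfloor$ and let ${\bf C}$ be a binary linear code of strength $d$. Two distinct nonzero dual words cannot be supported in the same $b+1$ positions, because their weights and the weight of their sum would add up to at most $2(b+1)<3(d+1)$. Consider the $b+1$ intervals of length $b$ inside an interval of length $2b$. If each of them supported a nonzero dual word, all these words would therefore be equal. This is impossible, since the first and the last interval are disjoint. So on one of these intervals every coset of ${\bf C}$ is uniform. Averaging gives $R_b({\bf C})\leq n-2^{-b}\lfloor n/(2b)\rfloor$.

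For the other direction write $d=2e+f$ with $f\in\{0,1\}$. Divide the positions into consecutive intervals $A_1,P_1,A_2,P_2,\ldots$ with $|A_j|=e$ and $|P_j|=f$. Use as parity checks the sets $A_j\cup P_j\cup A_{j+1}$ that fit into the length $n$. A sum of checks with least index $j$ and greatest index $l$ contains $A_j\cup P_j\cup A_{l+1}$. Hence the checks are independent and the code has strength $d-1$. From $3d\leq2(b+1)$ we get $b\geq d+e+f-1$, so every interval of $b$ positions contains a check. The coset on which all checks equal one is therefore $b$-free, and $R_b\geq n-b+1$.\\

{\bf Example 1.} For $b=5$ the checks are $x_{2j-1}+x_{2j}+x_{2j+1}+x_{2j+2}$. They define codes of strength $3$ with $R_5\geq n-4$. Every binary linear code of strength $4$ has $R_5\leq n-\frac1{32}\lfloor n/10\rfloor$.\\

The next proof uses an analogue for runs of Shearer's measure \cite{Shearer}. For $b=2$ it is his measure on a path.\\

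{\bf Theorem 2.2.} {\em If $q\geq4$ and $b\geq 2$, then $\kappa_q(b)=b$.}\\

{\bf Proof.} Set $p=1/q$. For each $n$ let $P$ be the unique signed measure on $\{0,1\}^n$ such that the event $\{x_j=0\mbox{ for all }j\in S\}$ has measure zero if $S$ contains $b$ consecutive integers, and measure $p^{|S|}$ otherwise. By inclusion-exclusion, $P$ vanishes on words that are not $b$-free. The prescribed measures factor across any position outside $S$. So for all words $y,z$ we have
$$P(y0z)+P(y1z)=P(y)P(z).$$

For a $b$-free word $y$ that is empty or ends in $1$, set $s_j(y)=p^{-j}P(y0^j)$. Then $s_j(y)=0$ for $j\geq b$. We claim that $s_0(y),\ldots,s_{b-1}(y)$ are positive and within a factor two of each other. For the empty word they equal one. For $0\leq a,j<b$ the identity above gives
$$s_j(y0^a1)=p^a\big(s_a(y)-p\,s_{a+j+1}(y)\big).$$
If the claim holds for $y$, this lies between $p^as_a(y)/2$ and $p^as_a(y)$, since $p\leq1/4$. The claim follows by induction, so $P$ is a probability measure.

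Replace each $1$ by an independent uniform nonzero element of ${\bf F}_q$. The resulting word is $(b-1)$-wise uniform and $b$-free. Now apply Proposition 2.1 and (\ref{avg}).\\

For $t\geq1$ we call $W_t=\{t+1,\ldots,t+b\}$ a window. We write $x^V$ for the sequence obtained from $x$ by setting the coordinates in $V$ to zero.\\

{\bf Theorem 2.3.} {\em There is an absolute constant $c$ such that $b-c\leq\kappa_3(b)\leq b$ for all $b\geq2$.}\\

{\bf Proof.} Let $G(w)=\sum_{j<c}\binom wj(-0.95)^j$, so that $G(0)=1$. Comparing with the full binomial sum gives, for integers $w\geq1$,
$$2^{-w}|G(w)|\leq\phi(w):=40^{-w}+1.02^{-c}\,0.985^w.$$
Fix $c$ so large that $\phi(1)+\sum_{w\geq1}\phi(w)\leq1/8$. We may assume $b>c$.

Let $w_t$ be the Hamming weight on $W_t$ of a ternary sequence $x$. Set $F_t=1$ for $t\leq0$, and
$$F_t(x)=F_{t-1}(x)-(-1/2)^{w_t}G(w_t)F_{t-1}(x^{W_t}).$$
By induction $F_t(x)=0$ if $x$ is zero on one of $W_1,\ldots,W_t$. The factor $(-1/2)^{w_t}$ is a product of $b$ one-variable functions of mean zero, and $G(w_t)$ is a sum of functions of fewer than $c$ coordinates. Hence $F_t-1$ is orthogonal to every function of at most $b-c$ coordinates.

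It remains to show $F_t\geq0$. Suppose that $x$ is nonzero on each of $W_1,\ldots,W_t$. For $1\leq s\leq t$ set $\epsilon_s=\phi(w_s)$ if $s=1$ or $x_s\neq0$, and $\epsilon_s=0$ otherwise. If $s_1<\cdots<s_r$ are the indices with $\epsilon_s\neq0$ among $b$ consecutive ones, then $w_{s_j}\geq\max\{1,r-j\}$. So any $b$ consecutive $\epsilon_s$ have sum at most $1/8$.

We prove by induction that $|F_t(x)-F_{t-1}(x)|\leq2\epsilon_tF_{t-1}(x)$ for all such $x$. Put $y=x^{W_t}$. If $\epsilon_t=0$, then $y$ is zero on $W_{t-1}$ and $F_{t-1}(y)=0$. In any case $F_{t-b}(y)=F_{t-b}(x)$, so the induction hypothesis gives
$$0\leq F_{t-1}(y)\leq\exp(1/4)F_{t-b}(x)\leq\tfrac43\exp(1/4)F_{t-1}(x)\leq2F_{t-1}(x).$$
This completes the induction. Thus $F_t$ is the density of a $(b-c)$-wise uniform distribution under which $x_2\cdots x_{t+b}$ is $b$-free. Apply Proposition 2.1.

\section{The Norse bound for general binary codes}

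For a finite set $S$ of positions let $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$. A binary distribution is $k$-wise uniform exactly when $\E\chi_S=0$ for $0<|S|\leq k$.

Suppose in this section that $1\leq c<b$ and $\nu_2(b,b-c)=1$. Shift the distributions of Proposition 2.1 by a uniformly random amount and pass to a subsequential limit. We obtain a stationary, $(b-c)$-wise uniform sequence $(x_j)_{j\in{\bf Z}}$ that is almost surely $b$-free. With $[b]=\{1,\ldots,b\}$, define the multilinear polynomial
$$G(z_1,\ldots,z_b)=-\sum_{A\subset[b],\,|A|<c}\E[\chi_{[b]\setminus A}]\prod_{j\in A}z_j.$$
Expanding $\E\prod_{j\in[b]}(1+(-1)^{x_j})=0$ shows that $G(1,\ldots,1)=1$.

For $U\subset[b]$ let $G^U$ be obtained from $G$ by setting the variables outside $U$ to one. Let $G^U_{\geq j}$ be its part of degree at least $j$. The norm of a polynomial is the Euclidean norm of its coefficients. An end set is a union of an initial and a final segment of $[b]$.\\

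{\bf Lemma 3.1.} {\em Let $r$ be a multiple of $4$ with $6c\leq r\leq b$. There is an end set $U$ of size $r$, containing the first $r/4$ and the last $r/4$ positions, such that $\|G^U\|^2\leq4c/r$.}\\

{\bf Proof.} For $r/4\leq i\leq r/2$ let $U_i$ consist of the first $i$ and the last $r-i$ positions, and let $J_i=[b]\setminus U_i$. For $A\subset U_i$ with $|A|<c$, the coefficient of $\prod_{j\in A}z_j$ in $G^{U_i}$ is
$$-\sum_{A'\subset J_i}\E\chi_{[b]\setminus(A\cup A')}=-\E[\chi_{U_i\setminus A}\mid x_{J_i}={\bf 0}].$$
Here the terms with $|A\cup A'|\geq c$ vanish, and the conditioning event has probability $2^{-|J_i|}$, both by $(b-c)$-wise uniformity.

By stationarity we may translate each $J_i$ to $J=\{1,\ldots,b-r\}$. Then $U_i$ becomes a set $V_i$, and $|V_i\cap V_{i'}|=r-|i-i'|$. Consider all sets $S$ obtained from some $V_i$ by deleting fewer than $c$ elements. Each arises from at most $c$ values of $i$. Any two have symmetric difference of size at most $r/2+2c\leq r-c$.

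Conditioned on $x_J={\bf 0}$, the other coordinates are $(r-c)$-wise uniform. So the functions $\chi_S$ are orthonormal for the conditional distribution. Bessel's inequality for the constant function gives $\sum_S\E[\chi_S\mid x_J={\bf 0}]^2\leq1$. Hence $\sum_i\|G^{U_i}\|^2\leq c$, and there are more than $r/4$ values of $i$.\\

{\bf Theorem 3.1.} {\em If $c\geq1$ is an integer and $b\geq(256c)^{2^{c-1}}$, then $\nu_2(b,b-c)<1$. In particular $\kappa_2(b)\leq b-(1-o(1))\log_2\log_2b$ as $b\to\infty$.}\\

{\bf Proof.} Suppose not, and take $G$ as above. Call $(U,j,r)$ admissible if $r\geq16c$ is a multiple of $4$, $U$ is an end set of size at most $r/4$, and
$$\|G^U_{\geq j}\|^2\geq16c/r,\qquad16r\leq(256c)^{2^j}.$$
The triple $(\emptyset,0,16c)$ is admissible. Since $\deg G<c$, every admissible triple has $j\leq c-1$, and therefore $r\leq b$. Choose one with the largest $j$. Lemma 3.1 gives an end set $U'\supset U$ of size $r$ with $\|G^{U'}\|\leq2\sqrt{c/r}$.

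For $B\subset U'\setminus U$, let $v_B$ be the vector of coefficients in $G^{U'}$ of the monomials indexed by $A\cup B$, where $A\subset U$ and $|A|\geq j$. The coefficient vector of $G^U_{\geq j}$ is $\sum_Bv_B$, and it has norm at least $4\sqrt{c/r}$. Also $\|v_\emptyset\|\leq2\sqrt{c/r}$. Grouping the other $B$ by their size $e$ and using the Cauchy-Schwarz inequality, we get
$$\sum_{e\geq1}r^{e/2}\|G^{U'}_{\geq j+e}\|\geq2\sqrt{c/r}.$$
For some $e\geq1$ the $e$-th term is at least $2^{-e}$ times the right side. This says that $\|G^{U'}_{\geq j+e}\|^2\geq16c/r'$ with $r'=(4r)^{e+1}$. Moreover $|U'|\leq r'/4$, and
$$16r'\leq(16r)^{e+1}\leq(16r)^{2^e}\leq(256c)^{2^{j+e}}.$$
So $(U',j+e,r')$ is admissible, contrary to the choice of $j$.

For large $b$ the hypothesis holds with $c=\lfloor\log_2\log_2b-\log_2\log_2\log_2b\rfloor$. This gives the second statement.

\section{Binary codes of large strength and large covering radius}

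We construct a probability density on binary sequences by removing the zero windows one block at a time. A solution for runs of length about $b^{0.9}$ handles the windows starting in two neighboring blocks. Polynomials of bounded degree select the blocks where it is applied, so each change of scale costs only a constant amount of strength. Two correction terms then make the density vanish exactly on the unwanted sequences.

All functions below are real functions of finitely many coordinates of a binary sequence $x=(x_1,x_2,\ldots)$. Let $\cH_d$ be the span of the $\chi_S$ with $|S|\geq d$. Multiplication by a polynomial of degree $e$ maps $\cH_d$ into $\cH_{d-e}$. If $f\in\cH_d$ and $g\in\cH_{d'}$ depend on disjoint sets of coordinates, then $fg\in\cH_{d+d'}$.

Let $Z_t$ be the set of sequences that are zero on $W_t$. For finite sets $V$ and $T$ define the operators
$$(\Lambda_Vf)(x)=\chi_V(x)f(x^V),\qquad\Pi_T=\prod_{t\in T}(I-\Lambda_{W_t}).$$
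We have $\Lambda_V\Lambda_{V'}=\Lambda_{V\cup V'}$, so the factors commute. Part (iii) below is the usual cancellation in inclusion-exclusion for runs, compare \cite{GJ}.\\

{\bf Lemma 4.1.} {\em (i) For every $f$ we have $f-\Pi_Tf\in\cH_b$.

(ii) The function $\Pi_Tf$ vanishes on $Z_t$ for $t\in T$, and on every $Z_s$ on which $f$ vanishes.

(iii) If $T$ is an interval with $1\leq|T|\leq b$, then $\Pi_T$ is a sum of $2|T|$ operators $\pm\Lambda_V$ with $V\subset\bigcup_{t\in T}W_t$.}\\

{\bf Proof.} Part (i) follows from $\Lambda_Vf\in\cH_{|V|}$. For (ii), note that $\Lambda_{W_t}f=f$ on $Z_t$, and that $x\in Z_s$ implies $x^V\in Z_s$. For (iii), expand the product. The union of the windows indexed by a nonempty subset of $T$ depends only on its least and greatest elements. So all terms cancel, except those of the empty set, the single elements and the pairs $\{t,t+1\}$.\\

For $m\geq1$, let $c(m)$ be the least integer $c\geq0$ for which there is $h\in\cH_{m-c}$ on $\{0,1\}^{2m-1}$ such that
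$$|h|\leq1-m^{-2}\mbox{ on $m$-free words},\qquad h=1\mbox{ on all other words}.$$
The indicator function of the other words shows that $c(m)\leq m$.

From now on $b$ is larger than a suitable absolute constant, and all implied constants are absolute. Set
$$D=\lceil b^{0.9}\rceil,\quad K=\lceil b/D\rceil+1,\quad\delta=(2D)^{-2},\quad d=b-c(2D)-243.$$
Thus $K\sim b^{0.1}$, $\delta\sim b^{-1.8}/4$ and $d\geq2$.

For $i\geq1$ the $i$-th block is $B_i=\{(i-1)D+1,\ldots,iD\}$. We say that $W_t$ belongs to block $i$ if $t\in B_i$. It then contains $B_{i+1}$ and lies in $B_i\cup\cdots\cup B_{i+K-1}$. A sequence is $i$-bad if it is zero on a window belonging to one of the first $i$ blocks, and $i$-good otherwise.

Let $a_l$ be the mean of $(-1)^{x_j}$ over $j\in B_l$. Block $l$ is called balanced if $|a_l|\leq b^{-1/20}$, and blocks with $l\leq0$ count as balanced. Let $\omega_i$ be the indicator that blocks $i-K,\ldots,i-1$ are all balanced. Set
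$$\gamma_l=a_l^{120}(1+a_l)/2\quad(l\geq2),\qquad\gamma_l=0\quad(l\leq1).$$
Then $\gamma_l$ has degree at most $121$ and values in $[0,1]$. It is at most $b^{-6}$ if block $l$ is balanced, and at most $1-1/D$ if the block contains a one. For $l\geq2$ it equals one if the block is zero.\\

{\bf Lemma 4.2.} {\em For each $i\geq1$ there is $h_i\in\cH_{b-c(2D)-1}$, depending only on blocks $i,\ldots,i+K$, such that $h_i=1$ if a window belonging to block $i$ or $i+1$ is zero, and $|h_i|\leq1-\delta$ otherwise. Set
$$u_i=\omega_i(1-\gamma_i)\gamma_{i+1}h_i\quad(i\geq1),\qquad u_i=0\quad(i\leq0).$$
Then $|u_{i-1}|+|u_i|\leq1-\delta$ on $i$-good sequences.}\\

{\bf Proof.} There are $m=2D$ windows in question. Number the positions of their union $1,\ldots,b+m-1$. All these windows contain $J=\{m+1,\ldots,b\}$. After deleting $J$ they become the $m$ intervals of length $m$ in a word of length $2m-1$. Apply to this word the function $h$ from the definition of $c(m)$, and set
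$$h_i=h\,\chi_J\,(1-wt(x_J)/b),$$
where $wt$ is the Hamming weight. Since $1/b\geq\delta$, this function has the stated properties.

Let $x$ be $i$-good. Then $|u_{i-1}|\leq\gamma_i(1-\delta)$, so it is enough to show $\gamma_{i+1}|h_i|\leq1-\delta$. This is clear if $x$ is $(i+1)$-good. Otherwise the least $t$ with $x\in Z_t$ lies in $B_{i+1}$. By minimality $x_t=1$, and so $\gamma_{i+1}\leq1-1/D\leq1-\delta$.\\

The next lemma removes a zero window at almost no cost when an unbalanced block occurs shortly before it. We use the Chebyshev approximation of the AND function, as in Nisan and Szegedy \cite{NS}.\\

{\bf Lemma 4.3.} {\em Let $i\geq1$ and let $f$ depend only on the first $i+K$ blocks. Suppose that $f(x)=0$ unless $x$ is $i$-bad, $(i-1)$-good and has $\omega_{i-1}\omega_i=0$. Then there is $S\in\cH_b$, depending only on the first $i+K$ blocks, such that $S=f$ on $i$-bad sequences, and
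$$|S(x)|\leq\exp(-b^{0.19})\max_y|f(y)|$$
for $i$-good $x$. Here $y$ ranges over the sequences that agree with $x$ on all blocks of index at most $i-2K-2$.}\\

{\bf Proof.} Partition the support of $f$ according to the least $t\in B_i$ with $x\in Z_t$ and the least $l\in[i-K-1,i-1]$ for which block $l$ is unbalanced. This writes $f$ as a sum of at most $(K+1)D$ functions $f_{t,l}$. We have $f_{t,l}={\bf 1}_{Z_t}\phi$ with $\phi(x)=f_{t,l}(x^{W_t})$. The function $\phi$ does not depend on $W_t$, and it vanishes when block $l$ is balanced.

Set $m=\lceil b^{0.7}\rceil$. Let $w$ be the Hamming weight of $x$ on $W_t$, let $\mathcal T_m$ be the Chebyshev polynomial of degree $m$, and put
$$Q=\mathcal T_m\Big(\frac{b+1-2w}{b-1}\Big)\Big/\mathcal T_m\Big(\frac{b+1}{b-1}\Big).$$
The denominator is at least $\frac12(1+2/\sqrt b)^m$. So $Q=1$ on $Z_t$, and $|Q|\leq2\exp(-b^{0.2})$ elsewhere.

Let $\E_l$ denote the uniform average over the coordinates in $B_l$, and put
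$$\phi_0=\sum_{A\subset B_l,\,|A|<m}\chi_A\,\E_l[\chi_A\phi].$$
Hoeffding's inequality \cite{Hoeffding} says that the mean of $D$ independent uniform signs exceeds $\theta$ in absolute value with probability at most $2\exp(-D\theta^2/2)$. Hence $|\phi_0|$ is at most $2D^m\exp(-b^{0.8}/2)\leq\exp(-b^{0.2})$ times the maximum of $|\phi|$ over the coordinates in $B_l$.

We have $\chi_{W_t}Q\in\cH_{b-m}$ and $\phi-\phi_0\in\cH_m$, and they depend on disjoint coordinates. So $\chi_{W_t}Q(\phi-\phi_0)\in\cH_b$. Let $\tilde f$ be the sum of these functions over $t$ and $l$, and set $\Delta=\tilde f-f$. The estimates above give
\begin{equation}\label{Delta}
|\Delta(x)|\leq3(K+1)D\exp(-b^{0.2})\max_y|f(y)|,
\end{equation}
where $y$ agrees with $x$ on the blocks of index at most $i-K-2$.

Let $T$ be the union of the blocks $B_l$ with $\max\{1,i-2K-1\}\leq l\leq i$. Define
$$S=f+\Pi_T\Delta=\tilde f-(\Delta-\Pi_T\Delta)\in\cH_b.$$
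A window $W_s$ belonging to a block of index at most $i-2K-2$ lies in the blocks of index at most $i-K-2$. Since $f$ vanishes on $Z_s$, so does $\Delta$, by (\ref{Delta}). Lemma 4.1(ii) now shows that $\Pi_T\Delta$ vanishes on all $i$-bad sequences, so $S=f$ there.

Finally $|T|\leq3b$. By Lemma 4.1(iii), $\Pi_T$ is a sum of at most $(2b)^3$ operators $\pm\Lambda_V$, which involve only blocks $i-2K-1,\ldots,i+K$. As $f(x)=0$ for $i$-good $x$, the required bound follows from (\ref{Delta}).\\

We now define the densities. For $i\leq0$ set $F_i=1$ and $N_i=S_i=0$. For $i\geq1$ let $\beta_i$ be the indicator of the $i$-bad sequences, and set
\begin{align*}
F_i^*&=F_{i-1}-u_iF_{i-K-1},\\
g_i&=\omega_{i-1}\omega_i\beta_iF_i^*,\qquad f_i=(1-\omega_{i-1}\omega_i)\beta_iF_i^*,\\
N_i&=\gamma_{i+1}\big(g_i-\Pi_{B_i\cup B_{i+1}}g_i\big),\\
F_i&=F_i^*-N_i-S_i,
\end{align*}
where $S_i$ is given by Lemma 4.3 for $f=f_i$.\\

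{\bf Proposition 4.1.} {\em These functions are well defined. For every $i\geq1$, the function $F_i$ depends only on the first $i+K$ blocks, lies in $1+\cH_d$ and vanishes on $i$-bad sequences. Moreover $N_i$ vanishes on sequences that are $i$-good and $(i+1)$-bad.}\\

{\bf Proof.} We use induction on $i$. Suppose that $x$ is zero on a window belonging to block $l\leq i-1$. Then $F_{i-1}(x)=0$. If $l=i-1$, then $\gamma_i=1$. If $i-K\leq l\leq i-2$, then block $l+1$ is zero and $\omega_i=0$. If $l\leq i-K-1$, then $F_{i-K-1}(x)=0$. Hence $F_i^*$, $g_i$ and $f_i$ vanish on $(i-1)$-bad sequences. They depend only on the first $i+K$ blocks, so Lemma 4.3 applies, and $F_i$ also depends only on these blocks.

The function $(1-\gamma_i)\gamma_{i+1}h_i$ lies in $\cH_d$ and depends on blocks of index at least $i$, while $\omega_iF_{i-K-1}$ depends on earlier blocks. So $u_iF_{i-K-1}\in\cH_d$. Also $N_i\in\cH_{b-121}$ and $S_i\in\cH_b$. Therefore $F_i\in1+\cH_d$.

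By Lemma 4.1(ii), $N_i=\gamma_{i+1}g_i$ on all $(i+1)$-bad sequences. If $g_i\neq0$, then block $i+1$ is zero, so $\gamma_{i+1}g_i=g_i$. This gives the last assertion. It also gives $F_i=F_i^*-g_i-f_i=0$ on $i$-bad sequences.\\

{\bf Proposition 4.2.} {\em For every $i$ the following hold on $i$-good sequences.

(a) $|S_i|\leq b^{-10}F_{i-1}$.

(b) $|N_i|\leq b^{-5/2}\omega_i\gamma_{i+1}F_{i-K-1}$.

(c) $b^{-2}F_{i-1}\leq F_i\leq b^2F_{i-1}$.

(d) If block $i+1$ is balanced, then $|F_i-F_{i-1}|\leq b^{-4}F_{i-1}$.

\noindent In particular $F_i\geq0$ everywhere.}\\

{\bf Proof.} The statements are trivial for $i\leq0$. Let $i\geq1$ and assume them for all smaller indices.

We first prove (a). Let $x$ be $i$-good, let $y$ be as in Lemma 4.3, and put $j=i-3K-2$. Then $F_j(y)=F_j(x)$. For $l<i$ the inequality $0\leq F_l\leq b^2F_{l-1}$ holds everywhere, because $F_l=0$ on $l$-bad sequences. Using it at $y$, and the lower bound in (c) at $x$, we get
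$$|f_i(y)|\leq2b^{6K+2}F_j(y)\leq2b^{12K+4}F_{i-1}(x).$$
Since $K\log b=o(b^{0.19})$, Lemma 4.3 gives (a).

Next let $x$ be any $(i-1)$-good sequence with $\omega_i=1$, and write $\Phi=F_{i-K-1}(x)$. Statement (d) applies to the indices $i-K-1,\ldots,i-2$. So $F_{i-K-2}(x)$ and $F_{i-2}(x)$ are both $\Phi(1+O(Kb^{-4}))$. The recursion and (a) for $i-1$ give
\begin{equation}\label{exp}
F_{i-1}(x)=\Phi\big(1-u_{i-1}+O(Kb^{-4})\big)-N_{i-1}(x).
\end{equation}

To prove (b), suppose $g_i(x)\neq0$. Then $x$ is $(i-1)$-good and $i$-bad, and $\omega_{i-1}=\omega_i=1$. Proposition 4.1 gives $N_{i-1}(x)=0$. Also $u_i=1-\gamma_i$ and $u_{i-1}=(1-\gamma_{i-1})\gamma_i$, where for $i=1$ both sides of the last equation are zero. Block $i-1$ is balanced, so (\ref{exp}) gives
$$g_i(x)=\Phi\big(\gamma_{i-1}\gamma_i+O(Kb^{-4})\big)=O(Kb^{-4})\Phi.$$
Thus $|g_i|\leq O(Kb^{-4})\omega_iF_{i-K-1}$ everywhere. The right side does not depend on the blocks of index at least $i$. By Lemma 4.1(iii),
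$$|N_i|\leq O(DKb^{-4})\omega_i\gamma_{i+1}F_{i-K-1}.$$
This proves (b), since $DK=O(b)$.

Finally let $x$ be $i$-good. If $\omega_i=0$, then $u_i=N_i=0$, and (c) and (d) follow from (a). If $\omega_i=1$, then (\ref{exp}), (a) and (b) give
$$F_{i-1}=\Phi\big(1-u_{i-1}+O(b^{-5/2})\big),\quad F_i=\Phi\big(1-u_{i-1}-u_i+O(b^{-5/2})\big).$$
By Lemma 4.2 both values lie between $\delta\Phi/2$ and $2\Phi$. Since $4/\delta\leq b^2$, this proves (c). If block $i+1$ is balanced, then
$$|F_i-F_{i-1}|\leq2\gamma_{i+1}\Phi+b^{-10}F_{i-1}\leq(4b^{-6}/\delta+b^{-10})F_{i-1}.$$
The last coefficient is $O(b^{-4.2})$, which proves (d).\\

The same densities give the function needed at the next scale.\\

{\bf Proposition 4.3.} {\em For all sufficiently large $b$ we have $c(b)\leq c(2\lceil b^{0.9}\rceil)+243$.}\\

{\bf Proof.} Put $j=\lceil b/D\rceil=K-1$. For $l\leq j$ we have $F_{l-K-1}=1$, and so
$$1-F_l=\sum_{s=1}^l(u_s+N_s+S_s).$$
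Let $x$ be $j$-good and $s\leq j$. If $|u_s|>b^{-6}$, then block $s+1$ is unbalanced and all blocks before $s$ are balanced. There are at most two such $s$, and if there are two they are consecutive. Lemma 4.2 gives $\sum_{s\leq j}|u_s|\leq1-\delta+Kb^{-6}$. Using Proposition 4.2(a), (b) and induction on $l\leq j$, we get
$$|1-F_l(x)|\leq1-\delta+K(b^{-6}+b^{-5/2}+2b^{-10})\leq1-\delta/2.$$
On $j$-bad sequences we have $1-F_j=1$.

Let $h(x_2,\ldots,x_{2b})$ be the uniform average of $1-F_j$ over all other coordinates. Then $h\in\cH_d$, and $h=1$ on words that are not $b$-free. The windows $W_t$ with $b<t\leq jD$ all contain position $2b+1$. So if $x_2\cdots x_{2b}$ is $b$-free, every extension with $x_{2b+1}=1$ is $j$-good. In this case $|h|\leq1-\delta/4\leq1-b^{-2}$. Hence $c(b)\leq b-d$.\\

{\bf Theorem 4.1.} {\em There is an absolute constant $C$ such that, for all sufficiently large $b$ and all $1\leq k\leq b-C\log_2\log_2b$, we have $\nu_2(b,k)=1$. Consequently
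$$\kappa_2(b)=b-\Theta(\log\log b)\qquad(b\to\infty).$$}

{\bf Proof.} For large $b$ we have $2\lceil b^{0.9}\rceil\leq b^{0.95}$. After $O(\log\log b)$ applications of Proposition 4.3 the argument of $c(\cdot)$ is bounded by an absolute constant. Since $c(m)\leq m$, it follows that $c(b)=O(\log\log b)$, and so $d\geq b-O(\log\log b)$.

By Propositions 4.1 and 4.2, each $F_i$ is the density of a $(d-1)$-wise uniform distribution under which $x_2\cdots x_{iD+b}$ is $b$-free. As $i$ is arbitrary, Proposition 2.1 gives $\nu_2(b,k)=1$ for $1\leq k\leq d-1$. The second statement follows from this and Theorem 3.1.\\

{\bf Corollary 4.1.} {\em Let $L(k)$ be the largest $b$ such that every infinite sequence of $k$-wise independent fair bits contains $b$ consecutive zeros with positive probability. Then, as $k\to\infty$,
$$k+(1-o(1))\log_2\log_2k\leq L(k)\leq k+O(\log\log k).$$}

{\bf Proof.} Let $b\geq k$. By compactness and Proposition 2.1, an infinite $k$-wise uniform sequence that is almost surely $b$-free exists exactly when $k<\kappa_2(b)$. Apply Theorems 3.1 and 4.1.

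\section{Conclusion}

We have studied the strength needed for a Norse-type bound on long codes in the $b$-symbol metric. It is $\lfloor2(b+1)/3\rfloor$ for binary linear codes, $b-\Theta(\log\log b)$ for general binary codes, $b-O(1)$ for ternary codes, and $b$ over all larger fields. We have not determined $\kappa_3(b)$ exactly, and Theorem 3.1 gives no explicit value of the constant $\nu_2(b,b-c)<1$. It also remains open whether $b-\kappa_2(b)$ is asymptotic to $\log_2\log_2b$.

\end{document}
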